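\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}

\title{A Sharp Latent Dimension Law for Implicit Generative Posteriors in Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit generative methods describe uncertainty about the weights of a neural network by passing a low-dimensional Gaussian vector through a smooth generator. How small can the latent dimension be if the credible intervals are to be correct? This paper answers the question with matching upper and lower bounds. We show that a latent space of dimension $r$ can do the work of $N$ independent posterior draws while multiplying the mean squared Jacobian by about $k(1+k/r)$, where $k$ is the least positive integer with $\binom{r+k}{k}\ge N$. For any posterior over ReLU networks with $p$ inputs and depth $L$, taking $N$ of order $pL$, up to logarithmic and accuracy factors, calibrates the predictions at all inputs simultaneously. No generator does better in the worst case, and the leading constant is exact as $r$ grows. For example, when $pL=r^a$ with $a$ not an integer, the optimal factor converges to $\lceil a\rceil$. For every Gaussian posterior, we also determine the cost of calibrating all linear functionals in terms of the covariance spectrum. This reveals a phase transition for infinitely wide networks: a calibrated generator with square-integrable Jacobian exists if and only if $r$ exceeds the input dimension divided by the smoothness of the prior.

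{\it Key words}: Brascamp--Lieb inequality; hypernetwork; Jacobian regularization; latent variable model; uncertainty quantification
\end{abstract}

\section{Introduction}

A Bayesian neural network is useful to the extent that its credible intervals can be trusted. A screening system, for instance, may automate the cases with the narrowest intervals and refer the rest to a physician. The cases are then selected by the intervals themselves, so an approximate posterior has to be accurate at every input. Yet the posterior may live in millions of dimensions. \citet{liu2024} address this with the neural adaptive empirical Bayes (NA-EB) method, which generates the weights as $w=G(z)$ from a latent vector $z\in\R^r$. Their premise is that $r$ can be far smaller than the number $D$ of weights while the Frobenius norm of the Jacobian of $G$ stays under control. They report credible intervals and find little change in accuracy as $r$ ranges from 20 to 140. Their theory concerns consistency, which even a point mass can enjoy. It leaves open whether such a generator can represent posterior uncertainty at all.

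To see the difficulty, suppose that only the last layer is random and that its posterior is a nondegenerate Gaussian law on $\R^D$. A linear generator with $r<D$ reports zero uncertainty about a $(D-r)$-dimensional space of linear functionals. At the other extreme, a space-filling curve with $r=1$ can approximate the whole posterior, but its derivative is enormous. The premise of NA-EB is a claim about what lies between these two extremes.

The same question arises for Bayesian hypernetworks \citep{krueger2017}, subspace inference \citep{izmailov2019} and hypermodels \citep{dwaracherla2020}. The last of these papers proves a universal approximation theorem on finite input sets, with one latent coordinate per input. Generation from low-dimensional noise has been studied in Wasserstein distance by \citet{bailey2018}, \citet{yang2022} and \citet{wang2025}. That distance requires the generator to fill the target space, at a cost exponential in its dimension. \citet{salmona2022} and \citet{tam2026} give lower bounds on the derivatives of generators, driven by separated modes of the target rather than by a shortage of latent variables. \citet{arora2017} observed that finite mixtures can fool a restricted class of tests, and \citet{chen2022} obtained generators with polynomial stretch that do so under a cryptographic assumption. To our knowledge, the trade-off between latent dimension, smoothness and calibration has not been determined.

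We show that this trade-off is governed by one explicit function. For $N\ge1$, put
\begin{equation}\label{eq:law}
k_r(N)=\min\Big\{k\ge1:\binom{r+k}{k}\ge N\Big\},\qquad
\Lambda_r(N)=k_r(N)\Big\{1+\frac{k_r(N)}r\Big\}.
\end{equation}
An $r$-dimensional latent space is worth an ensemble of $N$ posterior draws once the mean squared Jacobian is allowed to grow by the factor $\Lambda_r(N)$. We make three contributions.
\begin{itemize}
\item We compress any posterior sampler for a ReLU network to any latent dimension $r\ge1$, preserving the predictive distributions uniformly over $\R^p$. The width of the network enters the cost only through a logarithm inside $\Lambda_r$. A latent dimension of order $\log n$, where $n$ is the sample size, preserves the credible levels and the predictive probabilities to within $n^{-1/2}$.
\item We prove a converse that applies to every generator, however it is built or trained. The two bounds have the same leading constant when $r$ is a non-exceptional power of $pL$ and when $r$ is proportional to $\log(pL)$. They have the same exponent when $r$ is fixed.
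\item We treat each Gaussian posterior individually. If its covariance has eigenvalues $\lambda_j$, the least mean squared Jacobian that calibrates all linear functionals is essentially $\sum_j\lambda_j\Lambda_r(j)$. For the neural tangent kernel on a $p$-dimensional sphere, it is finite exactly when $r>2p$.
\end{itemize}

Section \ref{sec:frame} defines calibration and the cost of a generator, and Section \ref{sec:alg} describes the construction. The results are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:num}. Section \ref{sec:concl} discusses their limits. The Appendix contains the proofs.

\section{Implicit Generative Posterior}\label{sec:frame}

Let $f_w:\R^p\to\R$ be a ReLU network with weights and biases $w\in\R^D$. It has $L\ge1$ hidden layers and $U$ hidden units in total. Each unit, and the affine output, may read the input and all units in earlier layers. The output is a regression function or a logit. We condition on the data throughout and write $\Pi$ for the posterior of $w$. No assumption is made on the prior or the likelihood.

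Let $\gamma_r$ be the standard Gaussian measure on $\R^r$, and let $Z\sim\gamma_r$. A \emph{generator} of latent dimension $r$ is a locally Lipschitz map $G:\R^r\to\R^D$, which may depend on the data. Its \emph{implicit posterior} is the push-forward $G\#\gamma_r$. The NA-EB posterior has this form once the mean and scale of its Gaussian variational distribution are absorbed into $G$.

The Kolmogorov distance between two laws on $\R$ is the supremum distance between their distribution functions. We call $G$ \emph{$\eps$-calibrated} if, for all $x,x'\in\R^p$, each of the statistics
\[
f_w(x)\qquad\text{and}\qquad f_w(x)-f_w(x')
\]
has laws under $G\#\gamma_r$ and under $\Pi$ that are within Kolmogorov distance $\eps$. Thus the credible intervals for predictions, and for comparisons between predictions, agree with those of the posterior. We always take $0<\eps\le1/4$.

The roughness of a generator is measured by either of the \emph{energies}
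\[
\cJ(G)=\E\Big\|\frac{\partial G}{\partial z}(Z)\Big\|_F^2,\qquad
\cE_\nu(G)=\int\E\big\|\nabla_z f_{G(Z)}(x)\big\|^2\,\nu(dx),
\]
where $\nu$ is a distribution of test inputs. The first is the mean of the Jacobian penalty of \citet{hoffman2019}, which is the quantity constrained by \citet{liu2024}. The second is its counterpart in function space. It is unaffected by rescalings of the weights that leave the network function unchanged.

Our benchmark is an \emph{exact sampler}, meaning a generator $F:\R^m\to\R^D$ with $F\#\gamma_m=\Pi$ and no restriction on $m$. The law $\Pi$ may equally be an approximate posterior, such as a Laplace approximation, a normalizing flow, or the output of finitely many unadjusted Langevin steps with a smooth potential. The question is how much energy must be added when $m$ is reduced to $r$.

\section{The Algorithm}\label{sec:alg}

We first map the latent space to the unit sphere $S^r\subset\R^{r+1}$ by the inverse stereographic projection
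\[
T(z)=\frac{(2\sqrt r\,z,\ \|z\|^2-r)}{\|z\|^2+r}.
\]
Let $\mu$ be the uniform probability measure on $S^r$. The homogeneous polynomials of degree $k$ on $\R^{r+1}$, restricted to $S^r$, form a space of dimension $N_k=\binom{r+k}{k}$. This space is the sum of the spaces of spherical harmonics of degrees $k,k-2,\ldots$. Choose an $L^2(\mu)$-orthonormal basis $Y_1,\ldots,Y_{N_k}$ consisting of such harmonics, and set
\[
\Psi_k=N_k^{-1/2}(Y_1,\ldots,Y_{N_k})^\top,\qquad \Phi_k=\Psi_k\circ T.
\]
The feature vector $\Phi_k(z)$ has unit length for every $z$. Algorithm \ref{alg} feeds random linear combinations of these features to the sampler in place of independent noise.

\begin{algorithm}[t]
\caption{Reducing the latent dimension of a posterior sampler}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sampler $F:\R^m\to\R^D$, latent dimension $r$, target ensemble size $N$
\ENSURE Generator $G:\R^r\to\R^D$
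\STATE Set $k=k_r(N)$
\STATE Draw, once, an $m\times N_k$ matrix $A$ with independent $N(0,1)$ entries
\STATE Return $G(z)=F(A\Phi_k(z))$
\end{algorithmic}
\end{algorithm}

For each fixed $z$, the vector $G(z)$ is an exact posterior draw over the randomness of $A$. The draws at different values of $z$ are dependent. Nevertheless, Proposition \ref{prop:sample} shows that every measurable set $S$ of weights satisfies
\begin{equation}\label{eq:hoeff}
\Pr_A\big\{|(G\#\gamma_r)(S)-\Pi(S)|>t\big\}\le2e^{-N_kt^2}.
\end{equation}
This is Hoeffding's bound for an ensemble of $N_k/2$ independent draws. For $k=1$ it is a version of the sampling property of random subspaces \citep{raz1999,milman2003}.

In some models the sampler need not be formed explicitly. Consider a last layer $f_w(x)=\langle w,\phi(x)\rangle$ with a standard Gaussian prior and Gaussian noise of unit variance. Minimizing a least squares criterion with perturbed responses and a perturbed prior mean gives an exact affine sampler \citep{papandreou2010}. Write $A\Phi_k(z)=(\xi_0(z),\xi_1(z),\ldots,\xi_n(z))$ with $\xi_0(z)\in\R^D$. The output of Algorithm \ref{alg} is then the minimizer, over generators $G(z)=b+W\Phi_k(z)$, of the convex criterion
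\[
\E\Big[\sum_{i=1}^n\{y_i+\xi_i(Z)-f_{G(Z)}(x_i)\}^2+\|G(Z)-\xi_0(Z)\|^2\Big].
\]
With linear features, this is the type of training criterion used by \citet{dwaracherla2020}.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Calibration with a small latent dimension}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ for which the following holds. Let $F$ be an exact sampler, let $r\ge1$, and run Algorithm \ref{alg} with
\[
N=N_+:=C\eps^{-2}pL\log(2pU/\eps).
\]
Then $G$ is $\eps$-calibrated with probability at least $1-\eps$. Moreover, for every $\nu$,
\[
\E_A\cJ(G)\le(1+4/r)\Lambda_r(N_+)\cJ(F),\qquad
\E_A\cE_\nu(G)\le(1+4/r)\Lambda_r(N_+)\cE_\nu(F).
\]
\end{theorem}

Theorem \ref{thm:upper} allows multimodal posteriors, unbounded weights, and inputs arbitrarily far from the training data. Conditioning on the event of calibration shows that some $\eps$-calibrated generator meets either energy bound with an extra factor $1/(1-\eps)$.

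Calibration transfers the statistical guarantees of the posterior to the generator. Let $Q_\Pi(x,a)$ and $Q_G(x,a)$ be the $a$-quantiles of $f_w(x)$ under the two laws. In binary classification, let $\hat p_\Pi(x)$ and $\hat p_G(x)$ be the corresponding means of $\sigma(f_w(x))$, where $\sigma$ is the logistic function. Write $p_0$ for the true class probability, $R$ for the misclassification risk, and $\hat C_G=\mathbf 1\{\hat p_G\ge1/2\}$.

\begin{corollary}\label{cor:class}
If $G$ is $\eps$-calibrated, then for all $x$ and all $\eps<a<1-\eps$,
\[
Q_\Pi(x,a-\eps)\le Q_G(x,a)\le Q_\Pi(x,a+\eps),\qquad |\hat p_G(x)-\hat p_\Pi(x)|\le\eps,
\]
and $R(\hat C_G)-R(C^{\rm Bayes})\le2\E_x|\hat p_\Pi(x)-p_0(x)|+2\eps$. If $p$ and $U$ are polynomial in $n$, one can take $\eps=n^{-1/2}$, $r=O(\log n)$ and $\cJ(G)\le O(\log n)\cJ(F)$.
\end{corollary}

In particular, each equal-tailed credible interval of $G$ lies between two posterior intervals of nearly the same level. It inherits their frequentist coverage and length.

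\subsection{Optimality}

To state the converse without moment assumptions, define the trimmed variance of a real random variable $Y$ by
\[
\Var_\eta(Y)=\inf_{c\in\R}\int_0^\infty\big[\Pr\{(Y-c)^2>u\}-\eta\big]_+\,du .
\]
Let $\psi(\eta)$ be its value for a standard normal variable. Then $\psi(\eta)>0$ for $\eta<1$, and $\psi(\eta)\to1$ as $\eta\to0$. A centered interval has the largest normal probability among intervals of its length, so a normal variable $Y$ has $\Var_\eta(Y)=\psi(\eta)\Var(Y)$. Put
\[
\eta_r=e^{-2\sqrt r},\qquad c_r=(1+4r^{-1/4})^{-2}(1+\tfrac12r^{-1/4})^{-2}.
\]
We have $\eta_r+2\eps<2/3$ and $c_r\ge4/225$ for all $r$, while $c_r\to1$ as $r\to\infty$.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ be an integer, let $0<\delta<1$, and suppose that
\[
\log M\ge N\log\{3\Lambda_r(N)^{1/2}/\delta\}.
\]
Suppose that, under $\Pi$, the inputs $x_1,\ldots,x_M$ satisfy
$\Var_{\eta_r+2\eps}\{f_w(x_i)-f_w(x_j)\}\ge2s^2>0$ for all $i\ne j$. Let $\nu$ be uniform on these inputs. Then every $\eps$-calibrated generator of latent dimension $r$ satisfies
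\[
\cE_\nu(G)\ge(c_r-6\delta)\,s^2\Lambda_r(N).
\]
\end{theorem}

Theorem \ref{thm:lower} holds for each posterior separately. It says that the relevant ensemble size is at least, roughly, the logarithm of the number of inputs that the posterior keeps apart.

We now combine the two bounds. Define the optimal worst-case inflation of the energy by
\[
\cI_r=\sup\ \inf_G\ \frac{\cE_\nu(G)}{\cE_\nu(F)} .
\]
The supremum is over networks with $p$ inputs, at most $L$ hidden layers and at most $U$ hidden units, over samplers $F$, and over $\nu$ with $0<\cE_\nu(F)<\infty$. The infimum is over generators of latent dimension $r$ that are $\eps$-calibrated for $\Pi=F\#\gamma_m$.

\begin{theorem}\label{thm:law}
Let $V=pL$, $U\ge2V$ and $0<\delta\le1/6$. Suppose that
$N_-:=\lfloor\delta^2V/\{2\log(V/\delta)\}\rfloor\ge2$. Then, for every $r\ge1$,
\begin{equation}\label{eq:two}
(c_r-6\delta)(1-\delta)\psi(\eta_r+2\eps)\,\Lambda_r(N_-)\ \le\ \cI_r\ \le\ \frac{1+4/r}{1-\eps}\,\Lambda_r(N_+).
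\end{equation}
Let $V\to\infty$ and $\eps\to0$, with $1/\eps=V^{o(1)}$ and $\log U=V^{o(1)}$.
\begin{itemize}
\item[1.] If $\log V/\log r\to a\in(0,\infty)$ and $a$ is not an integer, then $\cI_r\to\lceil a\rceil$.
\item[2.] If $r/\log V\to\beta\in(0,\infty)$, then $\cI_r\sim\kappa(1+\kappa)r$, where $\kappa>0$ solves
\[
(1+\kappa)\log(1+\kappa)-\kappa\log\kappa=1/\beta.
\]
\item[3.] If $r$ is fixed, then $\cI_r=V^{2/r+o(1)}$.
\end{itemize}
\end{theorem}

The first part describes a staircase. Reducing the latent dimension is asymptotically free until it reaches $pL$. The energy then doubles, and it stays at that level until $r$ reaches $(pL)^{1/2}$, where it rises to three times its original value, and so on. Even a logarithmic latent dimension costs only a logarithmic factor. The lower bound is attained by a Gaussian last-layer posterior, so it does not come from multimodality.

\subsection{Gaussian posteriors and wide networks}

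Let $\Pi=N(\hat w,\Sigma)$ on a separable Hilbert space $\mathbb H$ of finite or infinite dimension. Let $\Sigma$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenvectors $e_j$. A generator is now a measurable map $G:\R^r\to\mathbb H$ whose coordinates $\langle G,e_j\rangle$ agree almost everywhere with locally Lipschitz functions. Its energy is $\cJ(G)=\sum_j\E\|\nabla\langle G,e_j\rangle(Z)\|^2$.

We ask for a stronger form of calibration. For \emph{every} $v\in\mathbb H$, the law of $\langle v,G(Z)\rangle$ must be within Kolmogorov distance $\eps$ of the posterior law of $\langle v,w\rangle$. Let $\cJ_r^*$ be the infimum of $\cJ(G)$ over such generators. For comparison, the usual linear sampler has energy $\sum_j\lambda_j$.

\begin{theorem}\label{thm:gauss}
There is a constant $C_\eps$, depending only on $\eps$, such that for every Gaussian posterior and every $r\ge1$,
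\[
c_r\,\psi(\eta_r+2\eps)\sum_j\lambda_j\Lambda_r(j)\ \le\ \cJ_r^*\ \le\ \frac{1+4/r}{1-\eps}\sum_j\lambda_j\Lambda_r\big(C_\eps\,j\log^5(j+1)\big).
\]
\end{theorem}

Both prefactors tend to one as $r\to\infty$ and $\eps\to0$. The proof of the lower bound uses only that the generator's intervals are not too short. A Jacobian penalty that pushes $\cJ(G)$ below this bound therefore makes the generator overconfident about some linear functional.

\begin{corollary}\label{cor:wide}
Suppose that a Gaussian process prior has covariance eigenvalues of order $j^{-1-2\alpha/p}$, with $\alpha>0$. Let $\Pi$ be its posterior after finitely many observations with Gaussian noise. Then $\cJ_r^*<\infty$ if and only if $r>p/\alpha$.
\end{corollary}

Above the threshold, finitely many latent variables calibrate all linear functionals of an infinite-dimensional posterior with finite energy. At or below it, every generator of finite energy fails, for every data set. For inputs uniform on $S^p$, the eigenvalues computed by \citet{bietti2021} give $\alpha=1/2$ for the ReLU neural tangent kernel and $\alpha=3/2$ for the Gaussian process limit of a ReLU network. The respective conditions are $r>2p$ and $r>2p/3$.

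\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:law}; it does not report a simulation. Its last four columns are the latent dimensions tried by \citet{liu2024}, and its last row uses the number of weights in their introductory example. The cost falls steeply for small $r$ and is moderate from $r=20$ onward. A linear generator would need $r\ge N$ to give positive variance to every direction of an $N$-dimensional space.

\begin{table}[ht]
\centering
\caption{The inflation factor $\Lambda_r(N)$.}\label{tab}
\begin{tabular}{lccccccc}
\hline
$r$ & 2 & 5 & 10 & 20 & 60 & 100 & 140\\
\hline
$N=10^4$ & 9940 & 53.2 & 11.9 & 4.80 & 3.15 & 3.09 & 2.03\\
$N=1.3\times10^6$ & $1.3\times10^6$ & 377.2 & 33.6 & 11.2 & 5.42 & 4.16 & 4.11\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

A low-dimensional generator can carry the predictive uncertainty of a very large network. It can do so without the posterior being concentrated near a low-dimensional manifold. The necessary roughness is given by $\Lambda_r$, evaluated at a quantity that depends essentially on the input dimension and the depth.

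The results have three limits. They concern mean squared Jacobians, and the upper bounds do not control the supremum over $z$. The arguments of $\Lambda_r$ in the upper and lower bounds differ by logarithmic and accuracy factors, so we do not resolve the edges of the staircase. Finally, Algorithm \ref{alg} starts from a sampler, and we do not claim that NA-EB training finds a calibrated generator. Indeed, the NA-EB objective is bounded by the maximum log-likelihood, and a constant generator at a maximum likelihood estimate attains this bound. Finding a training criterion that attains the law for general likelihoods, without an initial sampler, remains open.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Overview of the Proof}

For a function of $z$, or for its gradient, $\|\cdot\|_\gamma$ denotes the $L^2(\gamma_r)$ norm. The argument has four steps.
\begin{itemize}
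\item[1.] The features $\Phi_k$ are nearly isotropic and have energy at most $(1+4/r)k(1+k/r)$ (Lemma \ref{lem:feat}).
\item[2.] The Brascamp--Lieb inequality turns isotropy into \eqref{eq:hoeff} (Proposition \ref{prop:sample}). The energy of the composed generator factorizes exactly (Proposition \ref{prop:energy}).
\item[3.] Uniformity over inputs follows from a bracketing bound (Lemma \ref{lem:brack}). Uniformity over linear functionals follows from a blockwise replacement argument.
\item[4.] For the converses, a comparison with a tuned harmonic oscillator shows that, on the bulk of $\gamma_r$, fewer than $N$ directions have energy appreciably below $\Lambda_r(N)$ (Proposition \ref{prop:spec}). Calibration prevents a prediction from escaping into the tails (Lemma \ref{lem:cut}).
\end{itemize}
The converses use the following cutoff. Put
\[
t_r=2r^{1/4},\qquad R_r=\sqrt r+2t_r,\qquad \theta_r=r/R_r^2,
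\]
so that $c_r=\theta_r(1+1/t_r)^{-2}$. Let $\chi(z)$ equal one for $\|z\|\le\sqrt r+t_r$, vanish for $\|z\|\ge R_r$, and be affine in $\|z\|$ in between.

\section{Proofs of the Theorems and Corollaries}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\tilde f_w(x,s)$ be the network obtained by multiplying every bias by an additional input $s$. For $s>0$ we have $\tilde f_w(sx,s)=sf_w(x)$. Hence $f_w(x)\le t$ if and only if the network
\[
q_w(y_1,y_2,y_3)=\tilde f_w(y_1,y_2)-y_3
\]
is nonpositive at $(sx,s,st)$. For small $s$ this point lies in $[-1,1]^{p+2}$. The events $\{f_w(x)-f_w(x')\le t\}$ are described in the same way by a network with $2p+2$ inputs, $L$ hidden layers and $2U$ hidden units.

Apply Lemma \ref{lem:brack} to these two networks with $\eta=\eps/2$. We obtain $K$ pairs $S^-\subset S^+$ with $\Pi(S^+\setminus S^-)\le\eps/2$ and $\log K\le C'pL\log(2pU/\eps)$, such that every event in the definition of calibration lies between the members of some pair. Apply Proposition \ref{prop:sample} to $h(z,\xi)=\mathbf 1\{F(\xi)\in S^\pm\}$. With probability at least $1-4Ke^{-N_+\eps^2/4}$, the measures $G\#\gamma_r$ and $\Pi$ differ by at most $\eps/2$ on all $2K$ sets. On this event they differ by at most $\eps$ on every bracketed set. The probability is at least $1-\eps$ when $C$ is large enough.

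For the energies, apply Proposition \ref{prop:energy} to each coordinate of $F$ and to each function $\xi\mapsto f_{F(\xi)}(x)$. Then sum over the coordinates or integrate over $x$, and use Lemma \ref{lem:feat}. \qed

\subsection{Proof of Corollary \ref{cor:class}}

The quantile inequalities follow from the definition of the Kolmogorov distance. The identity $\E\sigma(Y)=\int\sigma'(t)\Pr(Y>t)\,dt$, together with $\int\sigma'=1$, gives the bound on $|\hat p_G-\hat p_\Pi|$. Next,
\[
R(\hat C_G)-R(C^{\rm Bayes})=2\E_x\big[|p_0-\tfrac12|\,\mathbf 1\{\hat C_G\ne C^{\rm Bayes}\}\big]\le2\E_x|\hat p_G-p_0|,
\]
and the triangle inequality gives the risk bound. For the last assertion take $r=\lceil\log_2N_+\rceil=O(\log n)$. Since $\binom{2r}{r}\ge2^r\ge N_+$, we have $k_r(N_+)\le r$ and $\Lambda_r(N_+)\le2r$. Theorem \ref{thm:upper} now applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

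Write $\Lambda=\Lambda_r(N)$ and rescale the outputs so that $s=1$. We may assume that $c_r>6\delta$ and $\cE_\nu(G)\le\Lambda$, since otherwise there is nothing to prove. Let $g_i(z)$ be $f_{G(z)}(x_i)$ minus its mean, and put $u_i=\chi g_i$. Let $P$ be the projection in Proposition \ref{prop:spec}.

The Gaussian Poincar\'e inequality gives $\|Pu_i\|_\gamma\le\|g_i\|_\gamma\le\|\nabla g_i\|_\gamma$. Thus $\|Pu_i\|_\gamma^2\le\Lambda/\delta$ for at least $(1-\delta)M$ indices. The ball of radius $(\Lambda/\delta)^{1/2}$ in the range of $P$ can be covered by
\[
K\le(3\Lambda^{1/2}/\delta)^{N-1}\le\delta M
\]
balls of radius $\delta^{1/2}$. Partition those indices into at most $K$ classes according to a ball containing $Pu_i$.

Distinct indices in one class satisfy $\|P(u_i-u_j)\|_\gamma^2\le4\delta$. They also satisfy $\|u_i-u_j\|_\gamma^2\ge2$, by Lemma \ref{lem:cut}. Proposition \ref{prop:spec} therefore gives
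\[
\|\nabla(u_i-u_j)\|_\gamma^2\ge2(\theta_r-4\delta)\Lambda .
\]
For a class $B$, it follows that
\[
\sum_{i\in B}\|\nabla u_i\|_\gamma^2\ge\frac1{2|B|}\sum_{i,j\in B}\|\nabla(u_i-u_j)\|_\gamma^2\ge(|B|-1)(\theta_r-4\delta)\Lambda .
\]
Here $\theta_r\ge c_r>4\delta$. Summing over the classes,
\[
\frac1M\sum_{i=1}^M\|\nabla u_i\|_\gamma^2\ge(1-2\delta)(\theta_r-4\delta)\Lambda\ge(\theta_r-6\delta)\Lambda .
\]
By Lemma \ref{lem:cut}, the left side is at most $(1+1/t_r)^2\cE_\nu(G)$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:law}}

The upper bound in \eqref{eq:two} follows from Theorem \ref{thm:upper} by conditioning on the event of calibration.

For the lower bound we use a bit extraction network, a familiar device in the study of VC dimension \citep{bartlett2019}. For $j\le p$ and $\ell\le L$, define
\[
y_{j1}=x_j,\qquad b_{j\ell}=(3y_{j\ell}-1)_+-(3y_{j\ell}-2)_+,\qquad y_{j,\ell+1}=3y_{j\ell}-2b_{j\ell}.
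\]
This uses $L$ hidden layers and $2V$ units. Suppose that $x_j=\sum_{\ell\le L}2d_{j\ell}3^{-\ell}$ with $d_{j\ell}\in\{0,1\}$. Induction on $\ell$ shows that $b_{j\ell}=d_{j\ell}$. On these $2^V$ inputs, the vector $\phi(x)=(2b_{j\ell}-1)_{j,\ell}$ therefore runs through $\{-1,1\}^V$.

Keep the hidden weights fixed and take the output to be $\langle\vartheta,\phi(x)\rangle$, with a standard Gaussian prior on $\vartheta\in\R^V$. One observation with Gaussian noise at each of these inputs gives a posterior $N(\hat\vartheta,\tau^2I)$ for some $\tau>0$. Let $F$ be the sampler corresponding to $\vartheta=\hat\vartheta+\tau\xi$.

By Hoeffding's inequality, at most a fraction $e^{-\delta^2V/2}$ of $\{-1,1\}^V$ has inner product greater than $\delta V$ with a given point. Greedy selection thus gives $M\ge e^{\delta^2V/2}$ inputs with $\langle\phi(x_i),\phi(x_j)\rangle\le\delta V$ for $i\ne j$. Let $\nu$ be uniform on them. Then $\cE_\nu(F)=\tau^2V$, and each contrast is normal with variance at least $2\tau^2V(1-\delta)$.

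Since $k_r(N)\le N-1$ for integers $N\ge2$, we have $\Lambda_r(N)\le N^2$. Also $3N_-\le V$. Consequently,
\[
N_-\log\{3\Lambda_r(N_-)^{1/2}/\delta\}\le N_-\log(V/\delta)\le\log M .
\]
Theorem \ref{thm:lower} applies with $s^2=\tau^2V(1-\delta)\psi(\eta_r+2\eps)$ and gives the lower bound in \eqref{eq:two}.

For the asymptotic statements take $\delta=1/\log V$, so that $N_\pm=V^{1+o(1)}$. Both prefactors in \eqref{eq:two} tend to one if $r\to\infty$, and they have positive limits if $r$ is fixed.

In part 1, $\binom{r+k}{k}=r^{k+o(1)}$ for fixed $k$. Hence $k_r(N_\pm)=\lceil a\rceil$ eventually. In part 2, Stirling's formula gives, for fixed $\kappa'>0$ and $k\sim\kappa'r$,
\[
r^{-1}\log\binom{r+k}{k}\longrightarrow(1+\kappa')\log(1+\kappa')-\kappa'\log\kappa'.
\]
The limit increases continuously from $0$ to $\infty$, so $k_r(N_\pm)/r\to\kappa$. In part 3, $k_r(N)\asymp N^{1/r}$ and $\Lambda_r(N)\asymp N^{2/r}$. \qed

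\subsection{Proof of Theorem \ref{thm:gauss}}

\textit{Lower bound.} Let $G$ calibrate all linear functionals and have finite energy. Write $\psi_0=\psi(\eta_r+2\eps)$, and let $g_j$ be $\lambda_j^{-1/2}\langle G,e_j\rangle$ minus its mean. Fix $m$. For $a\in\R^m$ put $g_a=\sum_{j\le m}a_jg_j$. Up to a shift, $g_a$ is a linear functional of $G$ whose posterior variance is $\|a\|^2$. Lemma \ref{lem:cut} gives
\[
\|\chi g_a\|_\gamma^2\ge\psi_0\|a\|^2 .
\]
Let $q_1\le\cdots\le q_m$ be the eigenvalues of the quadratic form $a\mapsto\|\nabla g_a\|_\gamma^2$.

For $2\le i\le m$, take the projection $P$ of Proposition \ref{prop:spec} with $N=i$. The subspace $\{a:P(\chi g_a)=0\}$ has codimension at most $i-1$. On it, that proposition and Lemma \ref{lem:cut} give $\|\nabla g_a\|_\gamma^2\ge c_r\psi_0\Lambda_r(i)\|a\|^2$. The min-max principle yields
\[
q_i\ge c_r\psi_0\Lambda_r(i).
\]
This also holds for $i=1$, because the Poincar\'e inequality gives $q_1\ge\psi_0$ and $c_r\Lambda_r(1)\le(r+1)/R_r^2\le1$. Taking the trace,
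\[
\sum_{j\le m}\|\nabla g_j\|_\gamma^2\ge c_r\psi_0\sum_{j\le m}\Lambda_r(j).
\]
Multiply by $\lambda_m-\lambda_{m+1}\ge0$ and sum over $m$, setting $\lambda_{D+1}=0$ if $\mathbb H$ has finite dimension $D$. The left side becomes $\cJ(G)$, and the lower bound follows.

\medskip\noindent\textit{Upper bound.} By L\'evy's continuity theorem and P\'olya's theorem, there are $\eta\in(0,1)$ and $t_0\ge1$, depending only on $\eps$, with the following property. Any law whose characteristic function is within $2\eta$ of $e^{-t^2/2}$ on $[-t_0,t_0]$ is within Kolmogorov distance $\eps$ of $N(0,1)$.

\textbf{Step 1: construction.} Divide the indices into blocks $B_b=\{j:2^{b-1}\le j<2^b\}$, $b\ge1$, truncated if $\mathbb H$ is finite-dimensional. For a constant $K\ge1$ to be chosen, put $k_b=k_r(K2^bb^5)$ and $n_b=N_{k_b}\ge K2^bb^5$. Take independent standard Gaussian matrices $A_b$ of size $|B_b|\times n_b$, and set
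\[
(\xi_j(z))_{j\in B_b}=A_b\Phi_{k_b}(z),\qquad G(z)=\hat w+\sum_j\lambda_j^{1/2}\xi_j(z)e_j .
\]
We have $\E_A\|\xi_j\|_\gamma^2=1$ and $\sum_j\lambda_j<\infty$. Almost surely, the series therefore converges in $L^2(\gamma_r;\mathbb H)$. For $j\in B_b$ we have $K2^bb^5\le C_\eps j\log^5(j+1)$, once $K$ has been fixed in terms of $\eps$. Proposition \ref{prop:energy} and Lemma \ref{lem:feat} give
\begin{equation}\label{eq:gen}
\E_A\cJ(G)\le(1+4/r)\sum_j\lambda_j\Lambda_r\big(C_\eps j\log^5(j+1)\big).
\end{equation}

\textbf{Step 2: replacing one block at a time.} Let $v$ be a finitely supported sequence, with restriction $v_{(b)}$ to $B_b$. Write $h_b=\sum_{j\in B_b}v_j\xi_j$ and $H_b=h_1+\cdots+h_b$, with $H_0=0$. Define
\[
X_b(v)=\int e^{iH_{b-1}}\big(e^{ih_b}-e^{-\|v_{(b)}\|^2/2}\big)\,d\gamma_r .
\]
Telescoping gives
\begin{equation}\label{eq:tel}
\int e^{i\sum_jv_j\xi_j}\,d\gamma_r-e^{-\|v\|^2/2}=\sum_b\exp\Big(-\frac12\sum_{b'>b}\|v_{(b')}\|^2\Big)X_b(v).
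\end{equation}
Condition on $A_1,\ldots,A_{b-1}$ and apply Proposition \ref{prop:sample} to the real and imaginary parts, rescaled to $[0,1]$. For each fixed $v$, this gives
\begin{equation}\label{eq:Xb}
\Pr_A\{|X_b(v)|>\eta/(2b^2)\}\le4e^{-n_b\eta^2/(32b^4)}\le4e^{-K\eta^22^bb/32}.
\end{equation}

\textbf{Step 3: uniformity in $v$.} The standard bound on the norm of a Gaussian matrix gives $\|A_b\|_{\rm op}\le3\sqrt{n_b}$, except with probability $e^{-n_b/2}$. Suppose that this holds for every $b$. Lemma \ref{lem:feat} then gives $\|h_b\|_\gamma\le5\|v_{(b)}\|$, so $X_b$ is $10b$-Lipschitz in $v$.

The function $X_b$ depends on fewer than $2^b$ coordinates. The ball of radius $t_0$ in these coordinates has an $\eta/(20b^3)$-net of size at most $(60t_0b^3/\eta)^{2^b}$. The logarithm of this size is at most $2^bb\{3+\log(60t_0/\eta)\}$. Apply \eqref{eq:Xb} at the points of each net and sum over $b$. If $K$ is large enough in terms of $\eps$, then with probability at least $1-\eps$,
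\[
\sup_{\|v\|\le t_0}|X_b(v)|\le\eta/b^2\qquad\text{for every }b .
\]
On this event, \eqref{eq:tel} has modulus at most $2\eta$ whenever $\|v\|\le t_0$. By the choice of $\eta$ and $t_0$, every finite linear combination of the coordinates of $G$ is calibrated to within $\eps$. Any other nonzero linear functional is an $L^2(\gamma_r)$ limit of these, and the limiting posterior law is continuous, so it is calibrated too. Conditioning on this event in \eqref{eq:gen} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:wide}}

After $n$ observations, the posterior covariance equals the prior covariance minus a positive operator of rank at most $n$. By the min-max principle, its $j$th eigenvalue lies between the $(j+n)$th and the $j$th prior eigenvalues. Thus $\lambda_j\asymp j^{-1-2\alpha/p}$. For fixed $r$ we have $\Lambda_r(j)\asymp j^{2/r}$. The lower series in Theorem \ref{thm:gauss} diverges when $2/r\ge2\alpha/p$. The upper series, which has an extra factor of order $\log^{10/r}(j+1)$, converges when $2/r<2\alpha/p$. \qed

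\section{Lemmas}

\begin{lemma}\label{lem:feat}
The measure $T\#\gamma_r$ has a density $\rho\le2$ with respect to $\mu$. Moreover, $\|\Phi_k(z)\|=1$ for all $z$, and
\[
\int\Psi_k\Psi_k^\top d\mu=\frac I{N_k},\qquad
\int\Phi_k\Phi_k^\top d\gamma_r\preceq\frac{2I}{N_k},\qquad
\E\|\nabla\Phi_k(Z)\|_F^2\le\Big(1+\frac4r\Big)k\Big(1+\frac kr\Big).
\]
\end{lemma}

\begin{proof}
The map $T$ is conformal, with scale factor $c(z)=2\sqrt r/(r+\|z\|^2)$. Hence
\[
\rho(T(z))=|S^r|\,(2\pi)^{-r/2}e^{-\|z\|^2/2}c(z)^{-r},
\]
which is largest when $\|z\|^2=r$. Use $|S^r|=2\pi^{(r+1)/2}/\Gamma((r+1)/2)$ and $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ to obtain
\[
\rho\le\frac{2\sqrt\pi}{\Gamma((r+1)/2)}\Big(\frac r{2e}\Big)^{r/2}\le\sqrt{2e}\,\Big(\frac r{r+1}\Big)^{r/2}\le\sqrt e<2 .
\]
The two matrix statements follow from orthonormality and this bound.

The span of the $Y_i$ is rotation invariant, so $\|\Psi_k\|^2$ and $\|\nabla\Psi_k\|_F^2$ are constant on the sphere. Integration shows that the first equals one. It also shows that the second is the average Laplace eigenvalue of the $Y_i$, which is at most $k(k+r-1)$. With $X=\|Z\|^2/r$, it follows that
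\[
\E\|\nabla\Phi_k(Z)\|_F^2\le\frac{k(k+r-1)}r\,\E\frac4{(1+X)^2}.
\]
For $x\ge0$,
\[
1-(x-1)+2(x-1)^2-\frac4{(1+x)^2}=\frac{x(x-1)^2(2x+3)}{(1+x)^2}\ge0 .
\]
Since $\E X=1$ and $\Var(X)=2/r$, the last expectation is at most $1+4/r$.
\end{proof}

The next lemma adapts the random sampling argument of \citet{clarkson1989}, with the layerwise count of linear regions used by \citet{bailey2018}. \citet{braverman2021} prove a related bound for half-spaces.

\begin{lemma}\label{lem:brack}
Let $q_w:[-1,1]^d\to\R$ be a ReLU network with $L$ hidden layers and $U$ hidden units. Let $\Pi$ be any distribution of $w$, and let $0<\eta\le1/2$. For a universal constant $C_0$, there are at most $\exp\{C_0dL\log(2dU/\eta)\}$ pairs of Borel sets $S^-\subset S^+$ with $\Pi(S^+\setminus S^-)\le\eta$, such that each set $\{w:q_w(y)\le0\}$ lies between the members of some pair.
\end{lemma}

\begin{proof}
Fix weight vectors $w_1,\ldots,w_m$. Consider the $n_m=m(U+1)+2d$ functions of $y$ given by their preactivations, their outputs, and $1\pm y_i$. A \emph{cell} is a nonempty subset of the cube obtained by prescribing a sign in $\{-,0,+\}$ for each function. Once the signs in earlier layers are prescribed, the functions in the next layer agree with affine functions, which we call their local forms. Any $n$ affine functions on $\R^d$ realize at most $(2n+1)^d$ sign vectors. There are therefore at most $K_m=(2n_m+1)^{d(L+1)}$ cells. Each cell $B$ is the solution set of $n_m$ affine equations and strict inequalities, so its closure $\bar B$ is a polytope.

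\textbf{Step 1: simplices.} Assign to each face of $\bar B$ one of its vertices. A point of a face of positive dimension lies on a segment joining the assigned vertex to a facet of that face. By iteration, each $y\in B$ is a convex combination of the vertices assigned to a chain of faces, each a facet of the previous one. There are at most $n_m^d$ maximal chains. Discard the vertices with coefficient zero, and let $\Delta$ be the set of strictly positive convex combinations of the remaining ones. Then $y\in\Delta$. A local form has constant weak sign on $\bar B$, so it has the same sign throughout $\Delta$ as at $y$. Thus $\Delta\subset B$.

The cube is now covered by at most $K_mn_m^d2^{d+1}$ such sets. Say that $w$ \emph{crosses} $\Delta$ if $\mathbf 1\{q_w\le0\}$ is not constant on $\Delta$. None of $w_1,\ldots,w_m$ crosses a set in the cover.

\textbf{Step 2: short descriptions.} A vertex $v$ of $\bar B$ is the unique common zero of $d$ local forms. These involve at most $d$ of the networks. Let $B'$ be the cell containing $v$ that is defined by those networks alone. By continuity, every sign at $v$ is either the corresponding sign on $B$ or zero. In both cases, the linear branch of the ReLU used on $B$ remains valid on $B'$. Induction over the layers shows that the local forms of these networks remain valid on $B'$. The $d$ chosen forms therefore vanish on $B'$, and $B'=\{v\}$.

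Consequently, every $\Delta$ in the cover is one of at most $(m^dK_d)^{d+1}$ candidates. Each candidate is determined by at most $d(d+1)$ of the weight vectors and a choice of $d+1$ of their cells, with repetitions allowed.

\textbf{Step 3: sampling.} Draw $w_1,\ldots,w_m$ independently from $\Pi$, and condition on the vectors that determine a candidate. If that candidate is crossed with $\Pi$-probability greater than $\eta$, the remaining vectors all fail to cross it with probability at most $e^{-\eta\{m-d(d+1)\}}$. Take $m=\lceil(2dU/\eta)^{C_1}\rceil$ with a large universal $C_1$. Since $L\le U$,
\[
(m^dK_d)^{d+1}e^{-\eta\{m-d(d+1)\}}<1 .
\]
For some sample, therefore, every $\Delta$ in the cover is crossed with probability at most $\eta$. Associate with it the sets
\[
S^-=\bigcap_{y\in\Delta}\{w:q_w(y)\le0\},\qquad S^+=\bigcup_{y\in\Delta}\{w:q_w(y)\le0\}.
\]
They are semialgebraic, hence Borel, and their difference consists of the weights that cross $\Delta$. The count in Step 1 gives the stated bound.
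\end{proof}

\begin{lemma}\label{lem:cut}
Let $g$ be locally Lipschitz, with $\|\nabla g\|_\gamma<\infty$ and $\E g(Z)=0$. Then
\[
\|\nabla(\chi g)\|_\gamma\le(1+1/t_r)\|\nabla g\|_\gamma .
\]
If some shift of $g(Z)$ is within Kolmogorov distance $\eps$ of $Y$, then
$\|\chi g\|_\gamma^2\ge\Var_{\eta_r+2\eps}(Y)$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\nabla\chi\|\le1/t_r$ and the Gaussian Poincar\'e inequality $\|g\|_\gamma\le\|\nabla g\|_\gamma$. For the second, Gaussian concentration gives $\Pr\{\chi(Z)<1\}\le e^{-t_r^2/2}=\eta_r$. If $c$ is the shift, then for every $u>0$,
\[
\Pr\{\chi(Z)^2g(Z)^2>u\}\ge\Pr\{g(Z)^2>u\}-\eta_r\ge\Pr\{(Y-c)^2>u\}-2\eps-\eta_r .
\]
Take positive parts and integrate over $u$.
\end{proof}

\section{Propositions}

In the first two propositions, $A$ is an $m\times N_k$ standard Gaussian matrix.

\begin{proposition}\label{prop:sample}
For every measurable $h:\R^r\times\R^m\to[0,1]$, the variable
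\[
W=\int\Big\{h(z,A\Phi_k(z))-\int h(z,\xi)\,\gamma_m(d\xi)\Big\}\gamma_r(dz)
\]
satisfies $\Pr_A(|W|>t)\le2e^{-N_kt^2}$ for all $t>0$.
\end{proposition}

\begin{proof}
We use the entropy form of the geometric Brascamp--Lieb inequality \citep{carlen2009,lehec2013}. Let $P_i$ be finitely many orthogonal projections of a Euclidean space with standard Gaussian measure $\gamma$. If $a_i>0$ and $\sum_ia_iP_i=I$, then every probability measure $Q$ satisfies
\[
\sum_ia_i\,\KL(P_i\#Q\,\|\,P_i\#\gamma)\le\KL(Q\,\|\,\gamma).
\]
Apply this on the space of $m\times N_k$ matrices, to a law $Q$ with $\KL(Q\|\gamma)<\infty$. Let $Q_u$ be the law of $A\Psi_k(u)$ under $Q$. The function $u\mapsto\KL(Q_u\|\gamma_m)$ is lower semicontinuous and is bounded by $\KL(Q\|\gamma)$.

The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported probability measure $\sum_i\omega_i\delta_{u_i}$ gives this function, and every entry of $\Psi_k\Psi_k^\top$, the same integral as $\mu$ does. By Lemma \ref{lem:feat}, the orthogonal projections $P_iA=A\Psi_k(u_i)\Psi_k(u_i)^\top$ satisfy $\sum_iN_k\omega_iP_i=I$. We conclude that
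\begin{equation}\label{eq:BL}
N_k\int\KL(Q_u\|\gamma_m)\,\mu(du)\le\KL(Q\|\gamma).
\end{equation}

For $s\in\R$, define for $\mu$-almost every $u$
\[
H(u,\xi)=s\rho(u)\Big\{h(T^{-1}u,\xi)-\int h(T^{-1}u,\cdot)\,d\gamma_m\Big\}.
\]
Then $sW=\int H(u,A\Psi_k(u))\,\mu(du)$. Choose $Q$ with density proportional to $e^{N_ksW}$ with respect to $\gamma$. Inequality \eqref{eq:BL}, the Gibbs variational principle and Hoeffding's lemma give, in that order,
\begin{align*}
\log\E_Ae^{N_ksW}&=N_k\E_Q(sW)-\KL(Q\|\gamma)\\
&\le N_k\int\big\{\E_{Q_u}H(u,\cdot)-\KL(Q_u\|\gamma_m)\big\}\,\mu(du)\\
&\le N_k\int\log\Big(\int e^{H(u,\xi)}\gamma_m(d\xi)\Big)\mu(du)
\le\frac{N_ks^2}8\int\rho^2d\mu .
\end{align*}
Since $\rho\le2$ and $\int\rho\,d\mu=1$, this is at most $N_ks^2/4$. Markov's inequality with $s=\pm2t$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:energy}
For every locally Lipschitz $h:\R^m\to\R$,
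\[
\E_A\int\|\nabla_zh(A\Phi_k(z))\|^2\,\gamma_r(dz)=\E\|\nabla\Phi_k(Z)\|_F^2\int\|\nabla h\|^2\,d\gamma_m .
\]
\end{proposition}

\begin{proof}
Fix $z$. Since $\|\Phi_k(z)\|=1$, the vector $\xi=A\Phi_k(z)$ has law $\gamma_m$. By Rademacher's theorem, $h$ is almost surely differentiable at $\xi$, so the chain rule applies. Differentiating $\|\Phi_k\|^2=1$ gives $\partial_i\Phi_k(z)\perp\Phi_k(z)$. Thus $A\partial_i\Phi_k(z)$ is independent of $\xi$ and has law $N(0,\|\partial_i\Phi_k(z)\|^2I)$. It follows that
\[
\E_A\langle\nabla h(\xi),A\partial_i\Phi_k(z)\rangle^2=\|\partial_i\Phi_k(z)\|^2\int\|\nabla h\|^2\,d\gamma_m .
\]
Sum over $i$ and integrate over $z$.
\end{proof}

\begin{proposition}\label{prop:spec}
Let $N\ge2$ be an integer, and write $\Lambda=\Lambda_r(N)$. There is an orthogonal projection $P$ on $L^2(\gamma_r)$, of rank at most $N-1$, such that every Lipschitz function $u$ supported in $\{\|z\|\le R_r\}$ satisfies
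\[
\|\nabla u\|_\gamma^2\ge\theta_r\Lambda\|u\|_\gamma^2-2\Lambda\|Pu\|_\gamma^2 .
\]
\end{proposition}

\begin{proof}
Put $k=k_r(N)$ and $R=R_r$. The map $u\mapsto v=(2\pi)^{-r/4}e^{-\|z\|^2/4}u$ is an isometry from $L^2(\gamma_r)$ onto $L^2(dz)$. Integration by parts gives
\[
\|\nabla u\|_\gamma^2=\int\Big\{\|\nabla v\|^2+\Big(\frac{\|z\|^2}4-\frac r2\Big)v^2\Big\}dz .
\]
For $\omega\ge1$, the harmonic oscillator $-\Delta+\omega^2\|z\|^2/4$ has eigenvalues $\omega(j+r/2)$, $j\ge0$, with multiplicities $\binom{r+j-1}{j}$. Let $P$ correspond, under the isometry, to the projection onto the eigenspaces with $j<k$. Its rank is $\binom{r+k-1}{k-1}$. This is less than $N$, by the minimality of $k$ if $k\ge2$, and because $N\ge2$ if $k=1$. The spectral expansion gives
\[
\int\Big(\|\nabla v\|^2+\frac{\omega^2\|z\|^2}4v^2\Big)dz\ge\omega\Big(k+\frac r2\Big)\|u\|_\gamma^2-\omega k\|Pu\|_\gamma^2 .
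\]
Since $\|z\|\le R$ on the support of $v$,
\[
\|\nabla u\|_\gamma^2\ge\Big\{\omega\Big(k+\frac r2\Big)-\frac r2-\frac{(\omega^2-1)R^2}4\Big\}\|u\|_\gamma^2-\omega k\|Pu\|_\gamma^2 .
\]
Choose $\omega=1+2k/R^2$. The expression in braces then equals $k(k+r)/R^2=\theta_r\Lambda$. Finally, $\omega k=k+2k^2/R^2\le2\Lambda$, because $R^2\ge r$.
\end{proof}

\end{document}
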